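# Consistent Losses for Regular Naive Bayes Models under Class-Conditional Noise: Five Examples for Two Classes, No Finite Number for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far risk minimization can be carried over to Naive Bayes models under class-conditional classification noise (CCCN) when the noise rates and class priors are unknown. A classifier is scored by a loss that may look at $k$ noisy examples at once, and the minimizers of the expected loss should be Bayes optimal for the clean data. We work on finite domains with *regular* models, whose attributes split into two groups on each of which the class distributions are linearly independent. For two classes, we give a loss on five examples whose expectation is an increasing affine function of the clean risk, and we prove that no loss on four examples is consistent. For three or more classes, and any bound $\eta\in(0,1/2)$ on the noise rates, no finite $k$ suffices. For a fixed domain, number of classes and $\eta$, the least $k$ that guarantees excess risk at most $\varepsilon$ is then $\Theta(\sqrt{\log(1/\varepsilon)})$.

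## 1. Introduction

Under CCCN, a label is corrupted with probabilities that depend only on the true class. Denis, Magnan and Ralaivola (2006) showed how to recover a binary Naive Bayes model from such data, by solving a quadratic equation for the mixture coefficients. They also showed, in their Equation (1), that the noisy and clean risks differ by a term involving the unknown noise rates. Errors on noisy labels are therefore a misleading guide, both in training and in testing. Their conclusion asks for a consistent learning principle under CCCN. In this paper we determine when such a principle can take the form of an expected loss of the classifier.

Several partial answers are known. If the noise rates are given, a corrected loss on one example is consistent (Natarajan et al., 2013). If they are not, no nontrivial loss on one example is robust to all of them (van Rooyen et al., 2015). The balanced error can be minimized without knowing the rates (Blum & Mitchell, 1998; Menon et al., 2015). Peer losses, which combine several examples, are consistent for equal priors, while their weighted version for unequal priors needs a weight that depends on the unknown parameters (Liu & Guo, 2020). The determinant loss of Xu et al. (2019) is insensitive to the noise, but it optimizes an information measure and not the error rate. Conditional independence has been used to estimate the unknown parameters (Denis et al., 2006; Hirose et al., 2026) and to estimate risks by moment methods (Steinhardt & Liang, 2016). To our knowledge, no earlier loss on a bounded number of examples is consistent for Naive Bayes models with both rates and prior unknown.

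We give such a loss for two classes and at least two informative attributes. It uses five examples, has no parameter, and in expectation ranks all classifiers as the clean risk does. Our main results are the following limits, for regular models.

- Five cannot be lowered to four, even if one noise rate is zero and the other is known to be either $0$ or $\eta$.
- With three or more classes, no loss on finitely many examples is consistent, however small the noise bound $\eta>0$ is.
- With three or more classes and $0<\eta<1/2$, the best excess risk that $k$ examples can guarantee on a fixed domain is $\exp(-\Theta(k^2))$ as $k\to\infty$.

These bounds concern scores attached to the classifier alone. They do not contradict the large-sample consistency of procedures that also fit the noise. They do apply to every algorithm in the following sense: they give the least sample size at which the *most probable* output of a randomized learner can always be optimal, or nearly so.

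Losses on several observations, and the use of polynomial degree to bound their size, come from Casalaina-Martin et al. (2017). Related questions are studied in peer prediction (Kong, 2020; Zheng et al., 2021; Aznag et al., 2026), where a squared determinant plays a role similar to the one in Section 3.2. Our multiclass construction borrows geometrically spaced poles from Newman (1964) and the clearing of positive denominators from Beigel et al. (1995).

Section 2 defines the models and the losses. Section 3 treats two classes. Section 4 treats three or more, and ends with a consequence for noisy test data.

## 2. Preliminaries

### 2.1. Naive Bayes Models under CCCN

Let $X=\prod_{i=1}^m X^i$ be finite, with $m\ge2$ and $|X^i|\ge2$, and let $Y$ be a set of $K\ge2$ classes. A *model* consists of priors $\pi_y>0$, product distributions $P_y$ on $X$, and a row-stochastic matrix $N$, where $N_{yl}$ is the probability that class $y$ receives label $l$. The clean and noisy distributions are
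$$P(x,y)=\pi_yP_y(x),\qquad T(x,l)=\sum_yP(x,y)N_{yl}.$$
The risk of $f:X\to Y$ is $R(f)=P(f(x)\ne y)$, and $R^*=\min_fR(f)$.

A split $X=X'\times X''$ of the attributes into two groups is *regular* if the marginals of the $K$ distributions $P_y$ are linearly independent on $X'$, and also on $X''$. A model is *regular* if it has a regular split. The learner is not told which split this is. We assume throughout that $X$ carries at least one regular model. For $0<\eta<1/2$, let $\mathcal M(\eta)$ be the set of regular models with $N_{yy}\ge1-\eta$ for all $y$.

For $K=2$, regularity means that at least two attributes are *informative*, that is, have different laws in the two classes. With only one informative attribute, $T$ need not determine the Bayes classifier, as Section 3.2 will show.

### 2.2. Losses on Several Examples

**Definition 1.** A *$k$-loss* is any real function $\ell(f;z_1,\dots,z_k)$ of a classifier $f$ and $k$ labeled examples $z_j=(x_j,l_j)$. We write $L(f)$ for its expectation when the examples are drawn independently from $T$. The loss is *$\varepsilon$-consistent* on a set of models if, for each of them, every minimizer of $L$ over all classifiers satisfies $R(f)\le R^*+\varepsilon$. It is *consistent* if it is $0$-consistent. We denote by $k^*(\varepsilon)$ the least $k$ for which some $k$-loss is $\varepsilon$-consistent on $\mathcal M(\eta)$.

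The loss may depend on $X$, on $\eta$, and on all the values of $f$. A $k$-loss is also a $(k+1)$-loss.

The *margin* of $f$ is the minimum of $P(x,f(x))-P(x,y)$ over all $x$ and all $y\ne f(x)$.

**Lemma 1.**

(a) *For a $k$-loss, each $L(f)$ is a homogeneous polynomial of degree $k$ in the entries of $T$. Conversely, any family of polynomials in $T$ of degree at most $k$, indexed by $f$, is the expectation of a $k$-loss.*

(b) *If a loss is $\varepsilon$-consistent at a model in which $f$ has margin greater than $\varepsilon$, then $L(f)<L(g)$ for all $g\ne f$.*

(c) *An $\varepsilon$-consistent $k$-loss exists if and only if some randomized learner on $k$ examples has, in every model considered, only classifiers of risk at most $R^*+\varepsilon$ as its most probable outputs.*

*Proof.* (a) We have $L(f)=\sum\ell(f;z_1,\dots,z_k)\prod_jT(z_j)$. Conversely, a monomial $T(z_1)\cdots T(z_j)$ is the probability that the first $j$ examples are $z_1,\dots,z_j$.

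(b) Every $g\neq f$ has excess risk greater than $\varepsilon$, so $f$ is the only minimizer.

(c) Given a learner, let $\ell(f;\cdot)$ be minus the probability that it outputs $f$. Given a loss, output $f$ with probability $K^{-|X|}-c\,(\ell(f;\cdot)-\bar\ell(\cdot))$, where $\bar\ell$ is the average over all classifiers and $c>0$ is small. □

## 3. Two Classes

Let $Y=\{0,1\}$, $p=\pi_1$, $\eta^0=N_{01}$, $\eta^1=N_{10}$ and $\kappa=1-\eta^0-\eta^1$.

### 3.1. An Analytical Expression for the Clean Risk

Natarajan et al. (2013) correct the noise by comparing noisy labels with the threshold $(1+\eta^0-\eta^1)/2$. This threshold is the expected average of the noisy labels of two examples whose true classes differ. Conditional independence provides a weight whose expectation vanishes unless the true classes differ, so the threshold need not be estimated.

Let $e(a)$ be the indicator vector of an attribute value $a$. For five examples, put
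$$s_i=\big\langle e(x_2^i)-e(x_3^i),\;e(x_4^i)-e(x_5^i)\big\rangle,\qquad W=\sum_{i<j}s_is_j,$$
$$\ell_5(f;z_1,\dots,z_5)=f(x_1)\,(l_2+l_3-2l_1)\,W.\tag{1}$$
Let $d_i$ be the squared Euclidean distance between the laws of $x^i$ in the two classes.

To compute the expectation, condition on the true classes $y_1,\dots,y_5$. The three factors of (1) are then independent, and so are $s_i$ and $s_j$ for $i\ne j$. The conditional mean of $s_i$ is $(y_2-y_3)(y_4-y_5)d_i$. Hence the conditional mean of $W$ is
$$\mathbf 1\{y_2\ne y_3\}\,\mathbf 1\{y_4\ne y_5\}\sum_{i<j}d_id_j .$$
The conditional mean of $l_j$ is $\eta^0+\kappa y_j$. When $y_2\ne y_3$, that of $l_2+l_3-2l_1$ is therefore $\kappa(1-2y_1)$. Finally,
$$\mathbb E[f(x_1)(1-2y_1)]=P(f=1,y=0)-P(f=1,y=1)=R(f)-p.$$
This establishes our first result.

**Proposition 1.** *For every binary model and every classifier $f$, the loss (1) satisfies*
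$$L(f)=\lambda\,(R(f)-p),\qquad\lambda=4p^2(1-p)^2\,\kappa\sum_{i<j}d_id_j.$$
*If the model is regular and $\eta^0+\eta^1<1$, then $\lambda>0$, so $L$ orders all classifiers as $R$ does.*

Only pairwise conditional independence was used. Since $2W=(\sum_is_i)^2-\sum_is_i^2$, the weight of $f(x_1)$ can be computed in time $O(m)$.

---
**Algorithm 1.** Risk minimization under binary CCCN

**Input:** $5n$ noisy examples and a set $\mathcal F$ of classifiers.
1) Cut the sample into $n$ blocks of five.
2) Give the first point of each block the weight $(l_2+l_3-2l_1)W$.

**Output:** a classifier $\hat f\in\mathcal F$ minimizing the total weight of the points it assigns to class 1.

---

We have $|\ell_5|\le4m^2$. When $\lambda>0$, Hoeffding's inequality and a union bound give, with probability at least $1-\zeta$,
$$R(\hat f)-\min_{f\in\mathcal F}R(f)\le\frac{8m^2}{\lambda}\sqrt{\frac{2\log(2|\mathcal F|/\zeta)}{n}}.$$

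### 3.2. Four Examples Are Not Enough

**Proposition 2.** *Let $0<\eta<1/2$ and $0\le\varepsilon<\eta/(2|X|)$. No $4$-loss is $\varepsilon$-consistent on the regular binary models with $\eta^0=0$ and $\eta^1\in\{0,\eta\}$.*

*Proof.* Suppose such a loss exists. For $i=1,2$, choose a nonzero function $h_i:X^i\to[-1,1]$ whose values sum to zero. For $G=(a_0,a_1,b_0,b_1)\in\mathbb R^4$ and a number $\beta$ fixed below, define
$$T_G(x,0)=\frac{(a_0+b_0h_1(x^1))(1+\beta h_2(x^2))}{|X|},\qquad T_G(x,1)=\frac{a_1+b_1h_1(x^1)}{|X|},$$
$$P'_G(x,1)=\frac{T_G(x,1)}{1-\eta},\qquad P'_G(x,0)=T_G(x,0)-\eta P'_G(x,1).$$
Both arrays have total mass $a_0+a_1$. The noise $(\eta^0,\eta^1)=(0,\eta)$ turns $P'_G$ into $T_G$.

At $G^*=(\frac12+\frac\eta4,\frac12-\frac\eta4,0,0)$ and $\beta=0$, both arrays are strictly positive, and
$$T_G(x,0)-T_G(x,1)=\frac{\eta}{2|X|}>\varepsilon,\qquad P'_G(x,1)-P'_G(x,0)=\frac{\eta}{2(1-\eta)|X|}>\varepsilon .$$
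By continuity, we can fix $\beta\in(0,1)$ and an open neighborhood $V$ of $G^*$ in the hyperplane $a_0+a_1=1$ on which both arrays stay positive and both differences stay above $\varepsilon$.

Let $f_0$ and $f_1$ be the constant classifiers. Let $\Phi(G)$ be the homogeneous polynomial $L(f_1)-L(f_0)$ evaluated at $T_G$. Since $T_G$ is linear in $G$, $\Phi$ is a quartic form. Put
$$\delta(G)=a_0b_1-a_1b_0.$$

*Step 1: $\Phi\ge0$ on $V$.* Read $T_G$ as a noise-free model. Its second attribute is informative, and its first is informative exactly when $\delta(G)\ne0$. In that case Lemma 1(b) gives $\Phi(G)>0$. Such points are dense in $V$.

*Step 2: $\Phi=0$ on $V\cap\{\delta=0\}$.* At such a point, $b_y=ca_y$ for a common $c$. Each $P'_G(\cdot,y)$ is then the product of $1+ch_1(x^1)$ and a function of $x^2$. So $P'_G$ is a Naive Bayes distribution. Its second attribute is informative, being uniform in class 1 and not in class 0.

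Perturb the law of $x^1$ in class 1 slightly, and apply the noise $(0,\eta)$. This gives regular models in which $f_1$ has margin greater than $\varepsilon$, and whose noisy distributions tend to $T_G$ as the perturbation vanishes. Hence $\Phi(G)\le0$, and Step 1 gives equality.

By homogeneity, the conclusions of Steps 1 and 2 hold on the open cone generated by $V$.

*Step 3: $\delta^2$ divides $\Phi$.* Let $\Psi$ be any polynomial that vanishes on $\{\delta=0\}$ near $G^*$. Division in the variable $b_1$ gives $a_0^{\,j}\Psi=\delta\Psi_1+\Psi_2(a_0,a_1,b_0)$ for some $j$. The remainder $\Psi_2$ vanishes on an open subset of $\mathbb R^3$, so it is zero. Since $a_0$ is prime and does not divide $\delta$, it follows that $\delta$ divides $\Psi$.

This applies to $\Phi$ by Step 2. Near $G^*$ we have $\partial\delta/\partial b_1=a_0>0$, so $\delta$ changes sign at each of its zeros. As $\Phi\ge0$ there, the polynomial $\Phi/\delta$ also vanishes at those zeros, and it is divisible by $\delta$ in turn.

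*Step 4.* Comparing degrees gives $\Phi=\gamma\delta^2$ for a constant $\gamma$, and $\gamma>0$ by Step 1. So $\Phi\geq0$ everywhere. Now take $G=(\frac14,\frac34,0,b_1)$ with $b_1\neq0$ small. Then $T_G$ is a regular noise-free model in which $f_1$ has margin greater than $1/(4|X|)>\varepsilon$. Lemma 1(b) gives $\Phi(G)<0$, a contradiction. □

**Corollary 1.** *For $K=2$, $0<\eta<1/2$ and $0\le\varepsilon<\eta/(2|X|)$, we have $k^*(\varepsilon)=5$.*

## 4. Three or More Classes

From now on $Y=\{1,\dots,K\}$ with $K\ge3$.

### 4.1. A Lower Bound for Every Number of Examples

A consistent loss must react when the two most probable classes at a point change order. It must not change its choice when two less probable classes do. We connect these two situations by a polynomial family of noisy distributions, along which the noise gradually exchanges two labels. The next lemma says that a polynomial can separate them only above a certain scale.

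We use Chebyshev's inequality for polynomials: a real polynomial of degree at most $d$ that is bounded by 1 in absolute value on $[-1,1]$ is bounded by $(2|u|)^d$ at every real $u$ with $|u|\ge1$. Thus, for any polynomial $c$ of degree at most $d$ and any interval $I\subseteq[0,1]$ of length $a$,
$$\max_I|c|\ge(a/4)^d\max_{[0,1]}|c|.\tag{2}$$

**Lemma 2.** *Let $0<a\le1/2$ and $\tau\ge0$. Let $D(s,t)$ be a real polynomial of degree at most $d$ in each variable. Suppose that, whenever $\tau<|t|\le1$,*

(i) *$tD(s,t)>0$ for all $s\in[0,a]$;*

(ii) *$D(s,t)>0$ for all $s\in[1-a,1]$.*

*Then $\tau>\Lambda^{-2(d+1)}$, where $\Lambda=4(4/a)^d$.*

*Proof.* Suppose $\tau\le\Lambda^{-2(d+1)}$. Then $D\ne0$. Write $D=\sum_jc_j(s)t^j$ and $\nu_j=\max_{[0,1]}|c_j|$. We look for a scale at which one term dominates, as in the classical Newton polygon argument.

The convex function $u\mapsto\max_{j:\nu_j>0}(\log\nu_j+ju)$ has at most $d$ breakpoints. Hence $[-2(d+1)\log\Lambda,\,0]$ contains an interval of length $2\log\Lambda$ on which a single index $j$ attains the maximum. Let $\log r$ be its midpoint, so that $\tau<r<1$.

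Comparing the terms at the two endpoints of this interval gives $\nu_ir^i\le\Lambda^{-|i-j|}\nu_jr^j$ for all $i$. Therefore
$$\sum_{i\ne j}\nu_ir^i\le\frac{2}{\Lambda-1}\,\nu_jr^j<(a/4)^d\nu_jr^j.$$
By (2), each of $[0,a]$ and $[1-a,1]$ contains a point $s$ with $|c_j(s)|\ge(a/4)^d\nu_j$. At such a point, $D(s,\pm r)$ has the sign of $c_j(s)(\pm r)^j$. So (i) forces $j$ to be odd, while (ii) forces it to be even. □

**Proposition 3.** *Let $K\ge3$ and $0<\eta<1/2$. There is a constant $C=C(X,K,\eta)$ such that, for all $k\geq1$, a $k$-loss can be $\varepsilon$-consistent on $\mathcal M(\eta)$ only if $\varepsilon>e^{-Ck^2}$. In particular, no $k$-loss is consistent on $\mathcal M(\eta)$.*

*Proof.* Fix strictly positive product distributions $P_1,\dots,P_K$ with a regular split. They exist because linear independence survives small perturbations. Let
$$\mu=\min_{x,y}P_y(x),\qquad\alpha=\min_xP_1(x)/P_2(x),$$
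and let $X_0$ be the set where the second minimum is attained. Choose $0<b\le\mu/6$ such that $\alpha(1+b)P_2(x)<P_1(x)$ for all $x\notin X_0$. Put $a=\min(\eta,b^2)$.

For $s\in[0,1]$ and $t\in[-1,1]$, give the classes the weights
$$w_1=1,\qquad w_2=\alpha(1-bt),\qquad w_3=b+s/b,\qquad w_y=b\quad(y\ge4).$$
Let $N(s)$ exchange labels 1 and 3 with probability $s$, and leave the other labels unchanged. Put
$$U(x,y)=w_yP_y(x),\qquad T_{s,t}(x,l)=\sum_yU(x,y)N(s)_{yl}.$$
These arrays become distributions after division by $\sum_yw_y$, which lies between 1 and a constant.

Let $f$ be the constant classifier 1. Let $g$ equal 2 on $X_0$ and 1 elsewhere. Given an $\varepsilon$-consistent $k$-loss, let $D(s,t)$ be the homogeneous polynomial $L(g)-L(f)$ evaluated at $T_{s,t}$. It has degree at most $2k$ in each variable, and normalizing $T_{s,t}$ does not change its sign.

*The range $s\le a$.* The normalized model belongs to $\mathcal M(\eta)$. We have $U(x,1)\ge\mu$, and $U(x,y)\le2b\le\mu/3$ for $y\ge3$. Outside $X_0$, the difference $U(x,1)-U(x,2)$ is at least a positive constant. On $X_0$ it equals $btP_1(x)$. So there is a constant $c>0$, independent of $s$, $t$ and the loss, such that $f$ has margin at least $c|t|$ when $t>0$, and $g$ has margin at least $c|t|$ when $t<0$.

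*The range $s\ge1-a$.* Here $U(x,3)\ge\mu/(2b)\ge3$, and $U(x,y)\le2$ for $y\ne3$. Exchange the names of the true classes 1 and 3, keeping the observed labels. The noisy distribution is unchanged. Each renamed class now receives its own label with probability $s\geq 1-\eta$, so the renamed model belongs to $\mathcal M(\eta)$. In this model class 1 dominates at every point. After decreasing $c$ if necessary, $f$ has margin at least $c$ for all $t$.

If $\varepsilon<c$, Lemma 1(b) shows that $D$ satisfies the hypotheses of Lemma 2 with $\tau=\varepsilon/c$ and $d=2k$. Hence
$$\varepsilon>c\,\big(4(4/a)^{2k}\big)^{-2(2k+1)}.$$
This also holds if $\varepsilon\ge c$, and the right-hand side is at least $e^{-Ck^2}$ for a suitable $C$. □

### 4.2. A Loss Attaining the Bound

Polynomial approximation alone would suggest an error of $e^{-ck}$. We show that the exponent $k^2$ is the correct one. The first step enlarges gaps of size $e^{-n^2}$ between posterior probabilities to a relative size $e^{-O(n)}$. It must do so symmetrically in the classes, and without reversing any of those gaps.

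A family $(H_y)_{y\in Y}$ of functions of $q\in\mathbb R^K$ is *equivariant* if permuting the coordinates of $q$ permutes the values $H_y(q)$ in the same way.

**Lemma 3.** *Let $n\ge1$ and $d=2^{K+1}(n+1)$. There are a polynomial $Q>0$ on $\mathbb R^K$ and an equivariant family of polynomials $F_y$ of degree at most $d$ such that $H_y=F_y/Q$ satisfies, for every probability vector $q$,*

(i) *$|H_y(q)|\le e^{C_Kn}$, where $C_K$ depends only on $K$;*

(ii) *$H_y(q)-H_{y'}(q)\ge1$ whenever $q_y-q_{y'}\ge e^{-n^2}$.*

*Proof.* Put $r_j=e^{-jn}$ and
$$\chi(v)=\sum_{j=0}^n\frac{r_j}{r_j^2+v}\qquad(v\ge0).$$
Term by term, $|v\chi'(v)|\le\chi(v)$ and $\rho\chi(\rho^2)\le(n+1)/2\le n$ for all $\rho\ge0$. If $e^{-n^2-n}\le\rho\le1$, then $\rho/r_j\in[e^{-n},1]$ for some $j\le n$, and that term gives
$$\rho\chi(\rho^2)\ge e^{-n}/2.\tag{3}$$

For a nonempty $S\subseteq Y$, let $\bar q_S$ be the mean of $(q_z)_{z\in S}$. Define the *spread* of this list by $\rho_S=(\sum_{z\in S}(q_z-\bar q_S)^2)^{1/2}$. The spread is the norm of an orthogonal projection, so it is 1-Lipschitz, and $\rho_S\le1$. With $B=18ne^n$, set
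$$\xi_{S,y}=(q_y-\bar q_S)\,\chi(\rho_S^2)\quad(y\in S),\qquad H_y=\sum_{S\ni y}B^{|S|}\xi_{S,y}.$$
This family is equivariant. Its denominators are cleared by the positive symmetric polynomial $Q=\prod_{S\ne\emptyset}\prod_{j=0}^n(r_j^2+\rho_S^2)$, and $F_y=QH_y$ has degree at most $d$. Since $|\xi_{S,y}|\le n$, we have $|H_y|\le2^KB^Kn$, which proves (i).

For (ii), let $\gamma=q_y-q_{y'}\ge e^{-n^2}$. For $Z\subseteq Y\setminus\{y,y'\}$, write $S=Z\cup\{y,y'\}$. Then
$$H_y-H_{y'}=\sum_ZB^{|Z|+1}\Big[B\gamma\chi(\rho_S^2)+\xi_{Z\cup\{y\},y}-\xi_{Z\cup\{y'\},y'}\Big].\tag{4}$$
Since $\rho_S\ge\gamma/\sqrt2$, inequality (3) applies, and the first term in the bracket is at least $9n\gamma/\rho_S$. We claim that
$$|\xi_{Z\cup\{y\},y}-\xi_{Z\cup\{y'\},y'}|\le8n\gamma/\rho_S.\tag{5}$$

If $\rho_S<4\gamma$, this follows from $|\xi|\le n$. Suppose $\rho_S\ge4\gamma$. For $u\in[q_{y'},q_y]$, let $\bar q(u)$ and $\rho(u)$ be the mean and spread of the list $((q_z)_{z\in Z},u)$. Repeating the entry $u$ multiplies the spread by at most $\sqrt2$, because the mean minimizes the sum of squared deviations. The resulting list is within Euclidean distance $\gamma$ of $(q_z)_{z\in S}$. Hence
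$$\rho(u)\ge(\rho_S-\gamma)/\sqrt2\ge\rho_S/2 .$$
Let $\psi(u)=(u-\bar q(u))\chi(\rho(u)^2)$. The derivative of $\rho(u)^2$ is $2(u-\bar q(u))$, and that of $u-\bar q(u)$ lies in $[0,1]$. So
$$|\psi'(u)|\le\chi(\rho(u)^2)+2\rho(u)^2|\chi'(\rho(u)^2)|\le\frac{3n}{\rho(u)}\le\frac{6n}{\rho_S}.$$
The left side of (5) is $|\psi(q_y)-\psi(q_{y'})|$, so the claim follows.

Every bracket in (4) is therefore at least $n\gamma/\rho_S>0$. For $Z=\emptyset$ this bound equals $\sqrt2\,n$, which proves (ii). □

It remains to compute with the hidden posteriors using only polynomials in $T$. We use the simultaneous diagonalization familiar from moment methods (Anandkumar et al., 2012).

**Proposition 4.** *Let $0<\eta<1/2$. There is a constant $C'=C'(K,\eta)$, independent of $X$, such that for every integer $n\ge1$ some loss on at most $C'n$ examples is $e^{-n^2}$-consistent on $\mathcal M(\eta)$.*

*Proof.* Take $F_y$, $Q$, $H_y$ and $d$ from Lemma 3.

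*Step 1: a score for each label.* Let $\phi(u)$ be the probability that a binomial variable with parameters $(\nu,u)$ exceeds $\nu/2$. This is a polynomial of degree at most $\nu$, with $\phi(0)=0$. In $\mathcal M(\eta)$, the diagonal entries of $N$ are at least $1-\eta$ and the others are at most $\eta$. Hoeffding's inequality gives
$$|\phi(N_{yl})-\mathbf 1\{y=l\}|\le e^{-2\nu(1/2-\eta)^2}.$$
Choose $\nu=O_{K,\eta}(n)$ so that the right-hand side is at most $e^{-C_Kn}/(3K)$.

For a point $x$ of positive mass $P(x)=\sum_lT(x,l)$, let $q=(P(y\mid x))_y$ and
$$\sigma(x,l)=\sum_y\phi(N_{yl})F_y(q).$$
Then $|\sigma(x,l)/Q(q)-H_l(q)|\le1/3$. By Lemma 3(ii), every label $l$ maximizing $\sigma(x,\cdot)$ satisfies
$$q_l>\max_yq_y-e^{-n^2}.\tag{6}$$

*Step 2: the hidden parameters as eigenvalues.* Fix a split $X'\times X''$. Let $A$ and $A_*$ be the matrices whose columns are the marginals of the $P_y$ on $X'$ and $X''$. View $T(\cdot,l)$ as a matrix $T_l$ indexed by $X'\times X''$. Then
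$$T_l=A\,\mathrm{diag}(\pi_yN_{yl})_y\,A_*^\top,\qquad M:=\sum_lT_l=A\,\mathrm{diag}(\pi)\,A_*^\top .$$
The matrix $M$ has rank $K$ if the split is regular, and smaller rank otherwise. Let $e_j$ be the sum of the principal $j\times j$ minors of $MM^\top$, with $e_0=1$. Then $e_K>0$ if the split is regular, and $e_K=0$ otherwise.

Suppose the split is regular. The Cayley–Hamilton theorem on the range of $MM^\top$ gives the pseudo-inverse
$$M^+=e_K^{-1}M^\top\sum_{j=0}^{K-1}e_j\,(-MM^\top)^{K-1-j}.$$
Also $M^+=(A_*^\top)^+\mathrm{diag}(\pi)^{-1}A^+$ and $A^+A=I$. Hence
$$G_l:=T_lM^+=A\,\mathrm{diag}(N_{yl})_y\,A^+,\qquad\Gamma:=\big(\mathrm{tr}\,G_lG_{l'}\big)_{l,l'}=N^\top N.$$
The matrix $N$ is strictly diagonally dominant, so $\det\Gamma>0$. The noisy posterior $v=T(x,\cdot)/P(x)$ equals $N^\top q$, and so $q=N\Gamma^{-1}v$. Therefore
$$J_x:=\sum_l(\Gamma^{-1}v)_l\,G_l=A\,\mathrm{diag}(q)\,A^+ .$$

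The entries of $e_KG_l$ and $e_K^2\Gamma$ are polynomials in $T$ of degrees $2K$ and $4K$. By Cramer's rule, the entries of $G_l$ and $J_x$ are ratios of polynomials in $T$ of degree at most $4K^2+2K+1$, with common denominator
$$\Delta_x=P(x)\,e_K\det(e_K^2\Gamma).$$
On $\mathcal M(\eta)$, the polynomial $\Delta_x$ is positive if the split is regular and $P(x)>0$. Otherwise it is zero.

*Step 3: the score as a rational function of $T$.* Let $p_i=\sum_yq_y^i$. By equivariance, $F_y$ is symmetric in the $K-1$ coordinates other than $q_y$, whose power sums are $p_i-q_y^i$. Thus
$$F_y(q)=\sum_{j=0}^dq_y^j\,\Psi_j(p_1,\dots,p_{K-1}).$$
The polynomials $\Psi_j$ do not depend on $y$, and $\Psi_j$ has degree at most $d-j$ when $p_i$ is given degree $i$. Moreover,
$$p_i=\mathrm{tr}\,J_x^i,\qquad\sum_y\phi(N_{yl})q_y^j=\mathrm{tr}\big(\phi(G_l)J_x^j\big),$$
where the second identity uses $\phi(0)=0$. So $\sigma(x,l)$ is a fixed polynomial of degree at most $\nu+d$ in the entries of $G_l$ and $J_x$.

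*Step 4: the loss.* It follows that $\Delta_x^{\nu+d+1}\sigma(x,l)$ is given by a polynomial in $T$ that is divisible by $\Delta_x$. Its degree is at most
$$(4K^2+2K+1)(\nu+d+1)\le C'n .$$
Let $\Sigma(x,l)$ be the sum of these polynomials over all splits. On $\mathcal M(\eta)$, the splits that are not regular contribute zero. Hence $\Sigma(x,\cdot)$ is a positive multiple of $\sigma(x,\cdot)$ whenever $P(x)>0$.

By Lemma 1(a), $L(f)=-\sum_x\Sigma(x,f(x))$ is the expectation of a loss on at most $C'n$ examples. A minimizer chooses a label satisfying (6) at every point of positive mass, so its excess risk is at most $e^{-n^2}$. □

**Corollary 2.** *Fix $X$, $K\ge3$ and $0<\eta<1/2$. Then $k^*(0)=\infty$, and $k^*(\varepsilon)=\Theta(\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$.*

### 4.3. Comparing Classifiers on Noisy Test Data

Say that two classifiers can be *compared from $k$ examples* if some randomized test on $k$ noisy examples names the one of lower clean risk with probability greater than $1/2$, in every model of $\mathcal M(\eta)$ where their risks differ. With clean labels, one example would suffice.

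**Corollary 3.** *Let $0<\eta<1/2$. For $K=2$, any two classifiers can be compared from five examples, and the two constant classifiers cannot be compared from four. For $K\ge3$, there are two classifiers that cannot be compared from any fixed number of examples.*

*Proof.* With five examples, answer $f$ rather than $g$ with probability $\frac12+(\ell_5(g;\cdot)-\ell_5(f;\cdot))/(16m^2)$, and apply Proposition 1.

For the negative statements, note that the proofs of Propositions 2 and 3 each involve one fixed pair of classifiers. They use the loss only through the sign of the difference of the two expected losses, in models where one of the two classifiers has positive margin. Take $\varepsilon=0$, and replace that difference by the probability of the corresponding answer minus $1/2$. By Lemma 1(a), this too is a homogeneous polynomial of degree $k$ in $T$. □

## 5. Conclusion

For regular binary Naive Bayes models, the learning principle that Denis et al. (2006) asked for exists as a parameter-free loss on five examples, and five is the minimum. For three or more classes, no loss on finitely many examples is exactly consistent, and $\Theta(\sqrt{\log(1/\varepsilon)})$ examples are necessary and sufficient for excess risk $\varepsilon$ on a fixed domain with a fixed noise bound in $(0,1/2)$.

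Proposition 4 concerns expected losses and serves to show that the lower bound is tight. We make no claim about the variance of that loss or the cost of evaluating it. It remains open how the required number of examples changes when the variance must also be controlled.
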